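# Order of Stationarity Needed to Solve Monotone Polynomial Variational Inequalities by Minimization with Simple Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth bound constrained reformulation of Andreani, Friedlander and Martínez can have stationary points that do not solve a monotone variational inequality. We determine the order of stationarity that excludes them. Let the feasible set be a polyhedron, the operator a polynomial of degree $D$ that is monotone on the whole space, and the exponent of the complementarity term greater than one. Then every stationary point of order $D$ is a global minimizer. This order is sharp and does not depend on the dimension. For exponent two, solvable problems and $D\ge2$, a global inequality bounds from below the relative decrease available within a prescribed distance, with a constant that depends only on $D$. For nonlinear convex constraints, the result on the order holds for strictly monotone operators and can fail for monotone ones.

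**Key words.** Variational inequalities, box constrained optimization, high-order stationarity, monotone polynomial maps.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and let
$$\Omega=\{x\in\mathbb R^n \mid g(x)\le0,\ Ax=b,\ \bar x\ge0\}$$
be nonempty. Here $g_1,\dots,g_m$ are convex, $A\in\mathbb R^{l\times n}$, and $\bar x$ consists of the first $n_0$ coordinates of $x$. The variational inequality problem (VIP) asks for $x\in\Omega$ such that $\langle F(x),w-x\rangle\ge0$ for all $w\in\Omega$. Andreani, Friedlander and Martínez (Ref. 1) proposed to solve it by minimizing
$$f=\|F(x)+g'(x)^Ty+A^Tu-(v,0)\|^2+\|z+g(x)\|^2+\|Ax-b\|^2+\rho\,[(y^Tz)^p+(\bar x^Tv)^p] \tag{1}$$
subject to $\bar x,y,z,v\ge0$, where $\rho>0$. (They also weight the second and third terms; those weights can be absorbed into $g,A,b$.) The zeros of $f$ are the KKT points, so they give solutions. If $g$ is affine, every solution arises in this way.

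For $p>1$, stationary points of (1) are solutions if $F'(x)$ is positive definite. They are also solutions if $F$ is monotone and the linear constraints define a bounded set (Refs. 1–2), or if the problem is a feasible monotone linear complementarity problem (Ref. 3). Monotonicity alone does not suffice, and for this reason a sequence of perturbed problems is used in (Ref. 1). Later work adds artificial bounds (Ref. 4) or gives other conditions on the Jacobian for related merit functions (Refs. 5–7). For monotone complementarity problems, all stationary points of the Fischer–Burmeister function are solutions (Ref. 8), but that function is not twice differentiable. These results all concern first-order stationarity.

The function (1) with integer $p$ is as smooth as the data, and the final remarks of (Ref. 1) call for conditions under which its high-order stationary points are solutions. We ask a quantitative question: *for a monotone problem, how high must the order be, and does it grow with the number of variables?* Dependence on $n$ is to be expected. For cubic P-functions, order $3^n-1$ can be insufficient (Example 2.2).

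Our answers, for $F$ monotone on $\mathbb R^n$ and $p>1$, are the following.

(a) If $g$ is affine and $F$ is a polynomial of degree $D$, stationary points of order $D$ are global minimizers. Order $D-1$ is not enough. If $g$ is affine and $F$ is analytic, local minimizers are global.

(b) If $g$ is affine and $F'$ is locally Lipschitz, every stationary point that is not a global minimizer can be left by a search along one explicit ray. No high-order derivative is needed to find the ray.

(c) Let $g$ be affine, $F$ a polynomial of degree at most $D$, $D\ge2$, and $p=2$. Consider any feasible point whose variables $(x,u,y)$ are within distance $R\ge\rho^{-1/2}$ of a KKT point. By moving them at most $\delta\le R$ and adjusting the slacks, one can reduce $f$ by the fraction
$$c_D\min\{(\delta/R)^D,\ \delta/(\rho R^3)\}$$
of its value. The constant $c_D$ involves neither the dimension nor the coefficients of the problem. Both terms are sharp up to this constant.

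(d) For nonlinear convex $g\in C^2$, order $D\ge2$ suffices if $F$ is a strictly monotone polynomial of degree at most $D$. Without strict monotonicity no order suffices.

As far as we know, (a) for $D>1$ and (c) are new even for the function $\|F(x)\|^2$ associated with a monotone equation. The closest results in spirit concern convex polynomials, for which estimates depending only on the degree are used in (Refs. 9–10). Those estimates bound a potential function, whereas our maps need not be gradients and $f$ is not convex. General high-order optimality conditions and algorithms are studied in (Refs. 11–13).

We prove (a) and (b) in Section 2. In Section 3, a perturbed problem is used to prove (c) and (d). Algorithms are discussed in Section 4, and Section 5 lists some remaining questions.

**Notation.** Norms are Euclidean. The dual of a cone $K$ is $K^*$, and $\Pi_C$ is the projection on $C$. A map $G$ is monotone on a set if $\langle G(\xi)-G(\tilde\xi),\xi-\tilde\xi\rangle\ge0$ there. A feasible point $\omega$ is *stationary of order $k$* if
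$$f(\tilde\omega)\ge f(\omega)-o(\|\tilde\omega-\omega\|^k)\quad\text{as }\tilde\omega\to\omega,\ \tilde\omega\text{ feasible};$$
see (Ref. 11). If $f\in C^k$, this is a condition on its Taylor polynomial of degree $k$. Order one is ordinary stationarity, and local minimizers are stationary of every order.

## 2 Equivalence Results

Assume $F\in C^1$ and $g\in C^2$. Group the variables as $\xi=(\xi_1,\xi_2)$ and $\eta=(\eta_1,\eta_2)$, where
$$\xi_1=(x,u),\quad \xi_2=y,\quad \eta_1=((v,0),0),\quad \eta_2=z.$$
Put $K_1=\mathbb R_+^{n_0}\times\mathbb R^{n-n_0}\times\mathbb R^l$, $K_2=\mathbb R^m_+$, $K=K_1\times K_2\subset\mathbb R^N$, and
$$G(\xi)=\big(F(x)+g'(x)^Ty+A^Tu,\ \ b-Ax,\ \ -g(x)\big).$$
With $\omega=(\xi,\eta)$, the minimization of (1) becomes
$$\min\ f(\omega)=\|r\|^2+\rho(\gamma_1^p+\gamma_2^p)\quad\text{s.t. }\omega\in K\times K^*, \tag{2}$$
where $r=G(\xi)-\eta$ and $\gamma_j=\langle\xi_j,\eta_j\rangle$. For $\theta\in\mathbb R^2$ we write $\theta\xi=(\theta_1\xi_1,\theta_2\xi_2)$.

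By the convexity of the $g_i$,
$$\langle G(\tilde\xi)-G(\xi),\tilde\xi-\xi\rangle\ge\langle F(\tilde x)-F(x),\tilde x-x\rangle\quad\text{for }\xi,\tilde\xi\in K. \tag{3}$$
If $F$ is monotone, $G'(\xi)$ is positive semidefinite for $\xi\in K$, since its quadratic form is that of $F'(x)+\sum_i y_i\nabla^2g_i(x)$. If $g$ is affine, equality holds in (3) on all of $\mathbb R^N$. In that case $G$ is monotone on $\mathbb R^N$, and it is a polynomial of degree at most $D\ge1$ whenever $F$ is.

The statements made below in terms of $G$ hold for arbitrary closed convex cones $K_1,K_2$. The first lemma is the basic computation of (Ref. 1, Theorem 2.2), written in this notation.

**Lemma 2.1.** Let $p>1$, let $\omega$ be stationary for (2), and let $J=G'(\xi)$ be positive semidefinite. Put $d=-r$ and $h=J^Tr$. Then $\gamma_1=\gamma_2=0$ and
$$d\in K,\qquad h=Jd\in K^*,\qquad \langle d,\eta\rangle=\langle\xi,h\rangle=\langle d,h\rangle=0. \tag{4}$$

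**Proof.** Let $\theta_j=p\rho\gamma_j^{p-1}$. Stationarity means that
$$\alpha=2J^Tr+\theta\eta\in K^*,\qquad\beta=-2r+\theta\xi\in K,$$
with $\langle\alpha_j,\xi_j\rangle=\langle\beta_j,\eta_j\rangle=0$ for $j=1,2$. Hence
$$0\le4\langle J^Tr,r\rangle=\langle\alpha-\theta\eta,\theta\xi-\beta\rangle=-\langle\alpha,\beta\rangle-\sum_j\theta_j^2\gamma_j\le0.$$
So $\gamma_j=0$, and $\theta_j=0$ because $p>1$. Also $\langle Jr,r\rangle=0$, which gives $(J+J^T)r=0$ by semidefiniteness. Thus $d=\beta/2$ and $Jd=h=\alpha/2$, and (4) follows. □

The ray with direction $(d,h)$ is therefore feasible and complementary, and it preserves the residual to first order. The next theorem shows that the higher-order change of the residual is favorable.

**Theorem 2.1.** Let $p>1$, and let $G$ be monotone on $\mathbb R^N$ with locally Lipschitz Jacobian. Let $\omega$ be a stationary point of (2) that is not a global minimizer. Define, for $t\ge0$,
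$$\omega(t)=(\xi+td,\eta+th),\qquad\psi(t)=\langle d,G(\xi+td)-G(\xi)\rangle,$$
and $t_0=\sup\{t\ge0\mid\psi(t)=0\}$. Then $\omega(t)$ is feasible, $t_0<\infty$, $f(\omega(t))=f(\omega)$ on $[0,t_0]$, and
$$f(\omega(t))\le f(\omega)-\psi(t)<f(\omega)\quad\text{for all }t>t_0\text{ close to }t_0. \tag{5}$$

**Proof.** The function $\psi$ is nondecreasing and $\psi(0)=0$. By (4), $\omega(t)$ is feasible and its complementarity terms vanish. Let
$$e(t)=G(\xi+td)-G(\xi)-th.$$
Since $\langle d,e(t)\rangle=\psi(t)$, we have
$$f(\omega(t))=\|r+e(t)\|^2=f(\omega)-2\psi(t)+\|e(t)\|^2. \tag{6}$$

We estimate $e$ in terms of $\psi$. Let $s$ range over a bounded interval of $[0,\infty)$ on which $\psi\le1$. Put $J(s)=G'(\xi+sd)$ and let $S(s)$ be its symmetric part. Since $S(s)$ is positive semidefinite,
$$\|S(s)d\|^2\le\|S(s)\|\,\langle d,S(s)d\rangle=\|S(s)\|\,\psi'(s). \tag{7}$$
For a unit vector $w$ and $0<\varepsilon\le1$, monotonicity on the parallel line through $\xi+\varepsilon w$ and Taylor's formula give
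$$0\le\langle d,G(\xi+\varepsilon w+sd)-G(\xi+\varepsilon w)\rangle\le\psi(s)+\varepsilon\langle(J(s)-J(0))^Td,w\rangle+L\|d\|\varepsilon^2.$$
Here $L$ is a Lipschitz constant of $G'$ on a ball containing all these points. Minimize over $w$ and take $\varepsilon=\sqrt{\psi(s)}$, or let $\varepsilon\to0$ if $\psi(s)=0$. As in Glaeser's inequality for nonnegative functions, we obtain
$$\|(J(s)-J(0))^Td\|\le(1+L\|d\|)\sqrt{\psi(s)}. \tag{8}$$
By (4), $J(0)d=-J(0)^Td$, so
$$e'(s)=(J(s)-J(0))d=2S(s)d-(J(s)-J(0))^Td.$$
By (7) and (8), there is a constant $C$ such that
$$\|e'(s)\|\le C\big(\sqrt{\psi'(s)}+\sqrt{\psi(s)}\big). \tag{9}$$
In particular, $e(t)=0$ for $0\le t\le t_0$, and $f(\omega(t))$ is constant there.

Suppose that $t_0=\infty$, and let $\tilde\omega$ be feasible. For all $t\ge0$,
$$0\le\langle G(\xi)+th-G(\tilde\xi),\ \xi+td-\tilde\xi\rangle.$$
The coefficient of $t^2$ is zero, so that of $t$ is nonnegative. By (4), this gives
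$$\langle G(\tilde\xi),d\rangle\le\langle G(\xi),d\rangle-\langle h,\tilde\xi\rangle\le-\|d\|^2.$$
Since $\langle\tilde\eta,d\rangle\ge0$, we get $\langle G(\tilde\xi)-\tilde\eta,d\rangle\le-\|d\|^2$. Hence $f(\tilde\omega)\ge\|d\|^2=f(\omega)$, contrary to the hypothesis.

So $t_0<\infty$. For $t>t_0$ close to $t_0$, integration of (9) and the Cauchy–Schwarz inequality give
$$\|e(t)\|\le C\big(\sqrt{t-t_0}+t-t_0\big)\sqrt{\psi(t)}\le\sqrt{\psi(t)}.$$
Now (5) follows from (6). □

**Theorem 2.2.** Let $p>1$ and let $G$ be monotone on $\mathbb R^N$.

(a) If $G$ is a polynomial of degree at most $D$, $D\ge1$, every stationary point of order $D$ of (2) is a global minimizer.

(b) If $G$ is real analytic, every local minimizer of (2) is a global minimizer.

In particular, let $g$ be affine, let $F$ be monotone and of one of these two types, and let the VIP be solvable. Then the $x$-component of any such point solves the VIP.

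**Proof.** Let $\omega$ be stationary but not a global minimizer. By Theorem 2.1, the analytic function $\psi$ is not identically zero, so $t_0=0$. By (5), $\omega$ is not a local minimizer. In case (a), $\psi$ is a polynomial of degree at most $D$ that is positive for $t>0$. Hence $\psi(t)\ge ct^D$ for small $t>0$ and some $c>0$, and (5) excludes stationarity of order $D$. Finally, $\min f=0$ for a solvable VIP with affine $g$. □

The proof uses only the restriction of $f$ to one segment. So (a) remains true for the weaker notion of stationarity that tests feasible segments one at a time.

**Example 2.1.** *The order $D$ is sharp.* Let $D\ge3$ be odd, $\Omega=\mathbb R_+$ and $F(x)=x^D-1$. Near $(x,v)=(0,0)$ we have $f\ge1-2x^D$, and $f(0,0)=1$. The origin is thus stationary of order $D-1$, although the solution is $x=1$.

Even degrees $D\ge2$ do not occur. The Jacobian of the leading homogeneous part would be both odd and positive semidefinite, hence skew-symmetric everywhere, and such a map is affine.

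**Example 2.2.** *For P-functions the order grows exponentially with $n$.* We adapt the usual chain construction for large Łojasiewicz exponents. Let $D\ge3$ be odd, $\Omega=\mathbb R^n_+$, and
$$F_1(x)=x_1^D-1,\qquad F_i(x)=x_i^D-x_{i-1}\quad(i=2,\dots,n).$$
If $i$ is the first index at which $x$ and $w$ differ, then $(F_i(x)-F_i(w))(x_i-w_i)>0$. So $F$ is a P-function, and the solution is $(1,\dots,1)$. We have $f(0,0)=1$ and, at feasible points near the origin,
$$f\ge1-2x_1^D+\sum_{i\ge2}\max\{0,x_{i-1}-x_i^D\}^2.$$
If $f<1$ at such a point, then $x_{i-1}\le x_i^D+\sqrt2\,x_1^{D/2}\le x_i^D+x_1/2$. By induction, $x_1\le x_{i-1}\le2x_i^D\le x_i$ for all $i\ge2$. Therefore $f\ge1-Cx_n^{D^n}$ near the origin, which is stationary of order $D^n-1$.

**Example 2.3.** *Analyticity cannot be replaced by smoothness.* As in (Ref. 1, Example 3.1), let $\Omega=\mathbb R_+$ and let $F$ be nondecreasing, equal to $-1$ for $x\le1$, and zero at $x=2$. It can be taken in $C^\infty$. The origin is a local minimizer with $f=1$. Theorem 2.1 still applies, with $t_0\ge1$.

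**Example 2.4.** *No order suffices for $p=1$.* Take the data of (Ref. 1, Example 2.4): $F(x)=x$, $g(x)=(-x,x-2)$ and $\rho=1$. Then
$$f\ge x^2+(x-2)^2+z_1(y_1-2x)+z_2(y_2+2x-4).$$
Hence $x=1$, $y=(4,3)$, $z=0$ is a local minimizer with $f=2$, while the solution is $x=0$.

## 3 Perturbed Problems

Theorem 2.2 applies only at exactly stationary points. We now bound the available decrease at every feasible point. The comparison point is obtained from a proximal step (Ref. 14), modified by translating the cones so that the complementarity terms need not vanish.

Let $G$ be continuous and monotone on $K$. Fix a feasible $\omega$, a number $\lambda>0$ and $\tau\in[0,1]^2$. We look for $a\in K$ and $\hat a\in K^*$ with $\langle a,\hat a\rangle=0$ such that
$$\xi^+=(1-\tau)\xi+a,\qquad\eta^+=(1-\tau)\eta+\hat a,\qquad G(\xi^+)+\lambda^{-1}(\xi^+-\xi)=\eta^+. \tag{10}$$
Quantities evaluated at $\omega^+=(\xi^+,\eta^+)$ carry the superscript $+$, and $\Delta$ denotes the increment from $\omega$ to $\omega^+$. Thus $\Delta\xi=-\lambda r^+$. We put
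$$\mu_j=\langle\xi_j,\hat a_j\rangle+\langle a_j,\eta_j\rangle\ge0,$$
$$P(\zeta)=G(\xi+\zeta)-G(\xi),\qquad Q(\zeta)=\langle\zeta,P(\zeta)\rangle.$$

**Lemma 3.1.** Problem (10) has a unique solution, which is feasible for (2) and depends continuously on $\tau$. Moreover,
$$\gamma_j^+=(1-\tau_j)^2\gamma_j+(1-\tau_j)\mu_j, \tag{11}$$
$$\|r\|^2-\|r^+\|^2=\|\Delta r\|^2+\frac2\lambda\Big[Q(\Delta\xi)+\sum_j(\tau_j\mu_j-\tau_j^2\gamma_j)\Big]. \tag{12}$$

**Proof.** Problem (10) is the complementarity problem on $K$ for the map
$$\Phi_\tau(a)=G((1-\tau)\xi+a)+\lambda^{-1}(a-\tau\xi)-(1-\tau)\eta.$$
This map is continuous and strongly monotone with modulus $1/\lambda$, so the problem has exactly one solution $a(\tau)$ (Ref. 15, Corollary 3.2). Strong monotonicity also gives
$$\|a(\tilde\tau)-a(\tau)\|\le\lambda\|\Phi_{\tilde\tau}(a(\tau))-\Phi_\tau(a(\tau))\|,$$
which proves continuity. Feasibility is clear, and (11) follows from $\langle a_j,\hat a_j\rangle=0$. Finally, $Q(\Delta\xi)=\langle\Delta\xi,\Delta r\rangle+\langle\Delta\xi,\Delta\eta\rangle$, where
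$$\langle\Delta\xi,\Delta r\rangle=\tfrac\lambda2\big(\|r\|^2-\|r^+\|^2-\|\Delta r\|^2\big),\qquad\langle\Delta\xi_j,\Delta\eta_j\rangle=\tau_j^2\gamma_j-\tau_j\mu_j.$$
This proves (12). □

The next lemma is the source of the independence of the dimension. It uses two classical facts (Ref. 16). If a polynomial $\varphi$ of degree at most $D$ satisfies $|\varphi|\le1$ on $[-1,1]$, then $|\varphi(s)|\le(2|s|)^D$ for $|s|\ge1$ (Chebyshev), and $|\varphi'|\le D^2$ on $[-1,1]$ (Markov).

**Lemma 3.2.** Let $G$ be a polynomial of degree at most $D$, $D\ge1$, that is monotone on $\mathbb R^N$. Put $C_D=3D^26^D$. For all $\zeta,\chi\in\mathbb R^N$ and $T\ge1$,
$$Q(s\zeta)\le6^DT^{D+1}Q(\zeta)\quad\text{if }|s|\le T, \tag{13}$$
$$\langle\zeta,P(\chi)\rangle+\langle\chi,P(\zeta)\rangle\le C_D\big(T^DQ(\zeta)+Q(\chi)/T\big). \tag{14}$$

**Proof.** The polynomial $\varphi(s)=\langle\zeta,P(s\zeta)\rangle$ is nondecreasing, so $0\le\varphi\le Q(\zeta)$ on $[0,1]$. For $|s|\le T$ we have $|2s-1|\le3T$, and Chebyshev's inequality gives $|\varphi(s)|\le(6T)^DQ(\zeta)$. Since $Q(s\zeta)=s\varphi(s)$, (13) follows.

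Now define
$$E(s,t)=s\langle\zeta,P(t\chi)\rangle+t\langle\chi,P(s\zeta)\rangle.$$
Monotonicity of $P$ at the points $s\zeta$ and $t\chi$ says that $E(s,t)\le Q(s\zeta)+Q(t\chi)$. By (13), on the rectangle $|s|\le T$, $|t|\le1$,
$$E\le M:=6^D\big(T^{D+1}Q(\zeta)+Q(\chi)\big).$$
The first term of $E$ is odd in $s$ and the second is odd in $t$. Therefore
$$E(s,t)+E(-s,t)+E(s,-t)+E(-s,-t)=0,$$
and so $|E|\le3M$ on the rectangle. The polynomial $E(\cdot,1)$ has degree at most $D$ and vanishes at $0$. By Markov's inequality on $[-T,T]$, $E(1,1)\le3D^2M/T$. This is (14). □

**Theorem 3.1.** Let $p=2$, and let $G$ be a polynomial of degree at most $D$, $D\ge2$, that is monotone on $\mathbb R^N$. Let $\omega$ and $\omega^\circ$ be feasible, with $f(\omega^\circ)=0$, and let
$$R\ge\max\{\|\xi-\xi^\circ\|,\rho^{-1/2}\},\qquad0<\delta\le R.$$
Then there is a feasible $\omega^+$ with $\|\xi^+-\xi\|\le\delta$ and $\|r^+-r\|^2\le f(\omega)-f(\omega^+)$ such that
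$$f(\omega^+)\le\Big(1-c_D\min\Big\{\Big(\frac\delta R\Big)^D,\frac\delta{\rho R^3}\Big\}\Big)f(\omega), \tag{15}$$
where $c_D=(8C_D)^{-D-1}$.

**Proof.** We may assume $f(\omega)>0$. Replace $\xi$, $\eta$, $G$, $\rho$, $\delta$ by $\xi/R$, $\eta/\sqrt{f(\omega)}$, $G(R\,\cdot)/\sqrt{f(\omega)}$, $\rho R^2$, $\delta/R$. This divides $f$ by $f(\omega)$ and reduces the statement to the case
$$f(\omega)=1,\qquad R=1,\qquad\rho\ge1,\qquad0<\delta\le1.$$

*Choice of the perturbation.* Take $\lambda=\delta$ in (10), and put $\sigma_j=\rho\gamma_j^+$. By Lemma 3.1 and Brouwer's theorem, there is $\tau\in[0,1]^2$ with
$$\tau_j=\frac{\delta\sigma_j}{1+\delta\sigma_j},\qquad j=1,2.$$
For this $\tau$, (11) gives
$$\mu_j=\Delta\gamma_j+\delta\sigma_j\gamma_j^++\tau_j\gamma_j,\qquad\tau_j\mu_j-\tau_j^2\gamma_j=\delta\sigma_j(\Delta\gamma_j+\tau_j\gamma_j). \tag{16}$$
Also, $\rho\gamma_j^2-\rho(\gamma_j^+)^2=\rho(\Delta\gamma_j)^2-2\sigma_j\Delta\gamma_j$. Adding this to (12), we find that the decrease $\varepsilon=1-f(\omega^+)$ is a sum of nonnegative terms:
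$$\varepsilon=\|\Delta r\|^2+\rho\sum_j(\Delta\gamma_j)^2+\frac2\delta Q(\Delta\xi)+2\sum_j\sigma_j\tau_j\gamma_j. \tag{17}$$
In particular, $\|\Delta r\|^2\le\varepsilon$ and $\|\Delta\xi\|=\delta\|r^+\|\le\delta$.

It remains to show that $\varepsilon\ge c_D\min\{\delta^D,\delta/\rho\}$. Let $\nu=1/20$. Since $c_D\le\nu^3$ and $D\ge2$, we may assume that
$$\rho\varepsilon\le\nu^3\delta,\qquad\sqrt\varepsilon\le\nu\delta. \tag{18}$$

*The complementarity terms are small.* By (17) and (18),
$$|\sigma_j-\rho\gamma_j|=\rho|\Delta\gamma_j|\le\sqrt{\rho\varepsilon}\le\nu.$$
If $\sigma_j\ge2\nu$, then $\rho\gamma_j\ge\nu$ and $\tau_j\ge\nu\delta$. Then (17) gives $\rho\varepsilon\ge4\nu^3\delta$, contradicting (18). Hence $\sigma_j<2\nu$, and since $\rho\ge1$,
$$\tau_j\le2\nu\delta,\qquad\gamma_j^+\le2\nu,\qquad\gamma_j\le\rho\gamma_j\le3\nu,\qquad\|r\|^2\ge1-18\nu^2. \tag{19}$$

*Comparison with the solution.* Let $\zeta=\Delta\xi$ and $\chi=\xi^\circ-\xi$, so that $\|\chi\|\le1$ and
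$$P(\zeta)=\Delta\eta+\Delta r,\qquad P(\chi)=\eta^\circ-\eta-r.$$
Put $B_j=\langle\xi_j^\circ,\eta_j\rangle+\langle\xi_j,\eta_j^\circ\rangle\ge0$. Then
$$Q(\chi)+B_1+B_2=\gamma_1+\gamma_2-\langle\chi,r\rangle\le2. \tag{20}$$
The left side of (14) is
$$E=\delta\langle r^+,r\rangle+\langle\chi,\Delta r\rangle+\sum_j\big[\langle\zeta_j,\eta_j^\circ-\eta_j\rangle+\langle\chi_j,\Delta\eta_j\rangle\big].$$
By (17) and (19), the first two terms add up to at least $\delta(1-18\nu^2)-2\sqrt\varepsilon$. By (10), the $j$th bracket equals
$$\langle a_j,\eta_j^\circ\rangle+\langle\xi_j^\circ,\hat a_j\rangle-\mu_j-\tau_jB_j+2\tau_j\gamma_j.$$
By (16), (17) and (19), this is at least
$$-\Delta\gamma_j-\delta\sigma_j\gamma_j^+-\tau_jB_j\ge-\sqrt\varepsilon-4\nu^2\delta-2\nu\delta B_j.$$
Using (20) and (18), we conclude that
$$E\ge\delta(1-26\nu^2-4\nu)-4\sqrt\varepsilon\ge\delta(1-26\nu^2-8\nu)\ge\delta/2.$$

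On the other hand, $Q(\zeta)\le\delta\varepsilon/2$ by (17), and $Q(\chi)\le2$ by (20). So (14) with $T=8C_D/\delta$ gives
$$\delta/2\le E\le C_DT^D\delta\varepsilon/2+\delta/4.$$
Therefore $\varepsilon\ge1/(2C_DT^D)\ge c_D\delta^D$. □

For equations there are no complementarity terms, and we are free to take $\rho=R^{-2}$.

**Corollary 3.1.** Let $F$ be a monotone polynomial map of degree at most $D$, $D\ge2$, with a zero within distance $R$ of $x$. Then, for $0<\delta\le R$,
$$\min_{\|w\|\le\delta}\|F(x+w)\|^2\le\big(1-c_D(\delta/R)^D\big)\|F(x)\|^2.$$

A nonnegative convex function with a zero within distance $R$ satisfies the same inequality with $\delta/R$ in place of $c_D(\delta/R)^D$.

**Example 3.1.** *Both terms in (15) are sharp up to the constant.* For $\Omega=\mathbb R$, odd $D$ and $F(x)=x^D-R^D$, the relative decrease available from $x=0$ is at most $2(\delta/R)^D$.

For $\Omega=\mathbb R_+$ and $F\equiv1$, we have $\min_vf(x,v)=\rho x^2/(1+\rho x^2)$. Start from $x=R$ with the optimal $v$, and let $\delta\le R/2$. The relative decrease is at most
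$$\frac{R^2-(R-\delta)^2}{R^2(1+\rho(R-\delta)^2)}\le\frac{8\delta}{\rho R^3}.$$

We turn to nonlinear constraints. Now $G$ is monotone on $K$ but, in general, not on $\mathbb R^N$, and this changes the answer.

**Example 3.2.** Let $F\equiv1$ and $g(x)=x^2-1$. Then
$$f=(1+2xy)^2+(z+x^2-1)^2+\rho(yz)^p.$$
The point $(x,y,z)=(1/2,0,3/4)$ is a local minimizer with $f=1$, while $f(-1,1/2,0)=0$. So no order of stationarity suffices.

The conclusion is restored by strict monotonicity, which is needed only along the recession cone of the linear constraints. The Jacobian may be singular.

**Theorem 3.2.** Let $p>1$, let $g_1,\dots,g_m\in C^2$ be convex, and let $F\in C^1$ be monotone on $\mathbb R^n$. Assume that
$$\langle w,F(x+w)-F(x)\rangle>0\quad\text{for all }x\text{ and all }w\ne0\text{ with }Aw=0,\ \bar w\ge0. \tag{21}$$
Then every local minimizer of (2) is a zero of $f$. If $F$ is a polynomial of degree at most $D$, $D\ge2$, the same holds for every stationary point of order $D$.

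**Proof.** Let $\omega$ be stationary, and write $d=(d_x,d_u,d_y)$ for the vector of Lemma 2.1. The $u$-component of $h=Jd\in K^*$ is $-Ad_x$, so $Ad_x=0$. Also $\bar d_x\ge0$.

Suppose that $d_x\ne0$, and take $\tau=(1,1)$ in (10). Then $\gamma_j^+=\gamma_j=0$, and (12) and (3) give
$$f(\omega)-f(\omega^+)\ge\|\Delta r\|^2+\frac2\lambda\langle\Delta x,F(x+\Delta x)-F(x)\rangle. \tag{22}$$
The right side is positive. Indeed, if $\Delta r=0$, then $\Delta x=\lambda d_x$ and (21) applies.

In particular, $\|r^+\|\le\|r\|$, so $\|\Delta\xi\|\le\lambda\|r\|$. By (4),
$$\langle r,\Delta r\rangle=\langle r,P(\Delta\xi)\rangle+\langle d,\eta^+\rangle\ge\langle r,P(\Delta\xi)\rangle.$$
Hence $\|\Delta r\|^2\le-2\langle r,\Delta r\rangle\le2\|r\|\,\|P(\Delta\xi)\|$, which tends to zero with $\lambda$. Since $\Delta\eta=P(\Delta\xi)-\Delta r$, we obtain
$$\|\omega^+-\omega\|\le C\lambda+\|\Delta r\|\to0\quad\text{as }\lambda\to0. \tag{23}$$
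So $\omega$ is not a local minimizer.

If $F$ is a polynomial, put $w=\Delta x/\lambda$, which tends to $d_x$. For $\lambda\le1$, (13) applied to $F$ with $s=T=1/\lambda$ gives
$$\langle\Delta x,F(x+\Delta x)-F(x)\rangle\ge6^{-D}\lambda^{D+1}\langle w,F(x+w)-F(x)\rangle.$$
The last inner product has a positive limit by (21). By (22), (23) and $D\ge2$, there are $c,\tilde c>0$ such that, for small $\lambda$,
$$f(\omega)-f(\omega^+)\ge\|\Delta r\|^2+c\lambda^D\ge\tilde c\,\|\omega^+-\omega\|^D.$$
So $\omega$ is not stationary of order $D$.

Thus $d_x=0$ under either hypothesis, and we finish as in (Ref. 1, Theorem 2.2). Now $h=(h_x,0,0)$ with $h_x=g'(x)^Td_y+A^Td_u$. Take $x_0\in\Omega$. By (4), $\langle h_x,x\rangle=0\le\langle h_x,x_0\rangle$. Convexity gives $g(x)\le g'(x)(x-x_0)$, and $d_y\ge0$. Therefore
$$f(\omega)=\|d\|^2=-\langle d,G(\xi)\rangle=\langle d_y,g(x)\rangle+\langle d_u,Ax-b\rangle\le\langle h_x,x-x_0\rangle\le0.\qquad\square$$

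## 4 Algorithm

Theorem 2.1 allows the sequence of perturbed problems of (Ref. 1) to be replaced, for monotone problems on polyhedra, by a line search on $f$ itself. For feasible $\omega$, define
$$H(\omega)=\big(\Pi_K(-r),\ \Pi_{K^*}(G'(\xi)^Tr)\big).$$
This direction is feasible, depends continuously on $\omega$, and equals $(d,h)$ at stationary points. For (1), it is obtained by truncating two vectors that are computed together with the gradient.

**Algorithm 4.1.** Let $t_1,t_2,\dots$ be a dense sequence in $(0,\infty)$, and let $\omega_1$ be feasible. For $k=1,2,\dots$, perform the following steps.

**Step 1:** *Gradient trials.* Evaluate $f$ at $\Pi_{K\times K^*}(\omega_k-t_i\nabla f(\omega_k))$ for $i=1,\dots,k$.

**Step 2:** *Residual trials.* Evaluate $f$ at $\omega_k+t_iH(\omega_k)$ for $i=1,\dots,k$.

**Step 3:** *Improvement.* Choose any feasible $\omega_{k+1}$ whose value exceeds neither $f(\omega_k)$ nor any of the trial values. Any box constrained solver may be used here.

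**Theorem 4.1.** Let $p>1$, and let $G$ be monotone on $\mathbb R^N$ with locally Lipschitz Jacobian. Then every limit point of Algorithm 4.1 is a global minimizer of (2). If $G$ is analytic, the sequence $t_i=2^{-i}$ may be used instead of a dense one.

**Proof.** Let $\omega$ be a limit point, so that $f(\omega_k)\downarrow f(\omega)$. Taking limits along a subsequence, we get, for every $i$,
$$f(\omega)\le f\big(\Pi_{K\times K^*}(\omega-t_i\nabla f(\omega))\big),\qquad f(\omega)\le f(\omega+t_iH(\omega)).$$
At a nonstationary point, all sufficiently short projected gradient steps decrease $f$. So $\omega$ is stationary. If it were not a global minimizer, (5) would contradict the second inequality for some $t_i$ slightly larger than $t_0$. In the analytic case $t_0=0$. □

The next result gives a class for which limit points exist. It complements (Ref. 1, Theorem 2.6), where a uniform P-function is assumed.

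**Corollary 4.1.** Let $m=l=0$, $p>1$, and let $F$ be a polynomial that is strictly monotone on $\mathbb R^n$. Then the level sets of (2) are bounded, and Algorithm 4.1 converges to the unique solution from every feasible starting point.

**Proof.** Let $D$ be the degree of $F$. For a unit vector $w$, put $\varphi(s)=\langle w,F(sw)-F(0)\rangle$. By compactness, $\varphi(1)\ge c>0$ uniformly in $w$. Markov's inequality on $[0,s]$ gives $\varphi(1)\le2D^2\varphi(s)/s$ for $s\ge1$. Hence, for $\|x\|\ge1$,
$$\frac{c}{2D^2}\|x\|^2\le\langle x,F(x)-F(0)\rangle\le(f/\rho)^{1/p}+\big(\sqrt f+\|F(0)\|\big)\|x\|.$$
So $x$, and then $v$, are bounded on level sets. By Theorems 4.1 and 3.2, every limit point is a zero of $f$. This zero is unique by strict monotonicity. □

Theorem 3.1 also yields a rate for tensor methods, whose use was one of the motivations of (Ref. 1). Consider a feasible sequence such that, for some $M>0$,
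$$f(\omega_{k+1})\le f(\tilde\omega)+M\|\tilde\omega-\omega_k\|^{D+1}\quad\text{for all feasible }\tilde\omega\text{ with }\|\tilde\omega-\omega_k\|\le1. \tag{24}$$
On bounded sets, (24) holds if each step globally minimizes, over feasible steps of norm at most one, the Taylor model of degree $D$ plus a sufficiently large fixed multiple of the $(D+1)$st power of the norm of the step. See (Refs. 12–13) for methods of this type.

**Theorem 4.2.** Let $p=2$, let $G$ be as in Theorem 3.1, and assume that $f$ has a feasible zero. Then every bounded sequence satisfying (24) has $f(\omega_k)=O(k^{-1/D})$.

**Proof.** Write $f_k=f(\omega_k)$. By (24), $f_k$ is nonincreasing and every limit point is stationary of order $D$. So $f_k\to0$ by Theorem 2.2. We may assume that $f_k>0$ for all $k$.

Fix an $R$ that is admissible in Theorem 3.1 for all $\omega_k$. Apply that theorem at $\omega_k$ with $\delta=\kappa f_k$, where $\kappa>0$ is chosen below, and let $\varepsilon_k=f_k-f(\omega^+)$. For large $k$,
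$$\varepsilon_k\ge c\,\delta^Df_k,\qquad\|\Delta r\|^2\le\varepsilon_k\le f_k,\qquad\|\omega^+-\omega_k\|\le C\delta+\|\Delta r\|\le1,$$
where $c$ and $C$ do not depend on $k$ or $\kappa$. Since $D\ge2$ and $f_k\to0$, there is $M_1$, also independent of $k$ and $\kappa$, such that for large $k$
$$M\|\omega^+-\omega_k\|^{D+1}\le M_1\delta^{D+1}+\varepsilon_k/2.$$
With $\kappa=c/(4M_1)$, (24) gives $f_{k+1}\le f_k-(c\kappa^D/4)f_k^{D+1}$. Therefore $f_{k+1}^{-D}\ge f_k^{-D}+Dc\kappa^D/4$ for large $k$, and the result follows. □

This rate is a guarantee for general minimization methods applied to (1), and its exponent does not depend on the dimension. Methods designed for monotone operators have better rates (Ref. 17).

## 5 Final Remarks

For monotone polynomial problems on polyhedra and $p>1$, the order of stationarity that makes (1) an exact reformulation is the degree of the operator. The known first-order result for linear problems is the case $D=1$, and third-order stationarity suffices for every cubic problem.

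Theorems 2.1, 2.2 and 3.1 do not use the polyhedrality of $K$. They apply to a constraint $Bx-c\in\mathcal C$, with $\mathcal C$ a closed convex cone, on taking $G(x,y)=(F(x)-B^Ty,\,Bx-c)$ and $K=\mathbb R^n\times\mathcal C^*$. For instance, if a ball constraint such as that of Example 3.2 is written with a second-order cone, the spurious local minimizers disappear. The price is that the constraints of (2) are in general no longer simple bounds.

We leave the following questions open.

(a) The constant $c_D$ is very small, and we made no attempt to optimize it. Is (15) true with a constant that is only exponentially small in $D$?

(b) Is there an analogue of Theorem 3.1 for strictly monotone polynomial operators and convex polynomial constraints?

(c) What is the worst-case rate of Algorithm 4.1, which uses only first derivatives?
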